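# Whittle Indexability of Age of Information in Wireless Uplink Networks with Unobserved Bernoulli Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**—An access point polls $N$ single-buffer nodes over independent erasure links, one node per slot, to minimize the time-average weighted age of information (AoI). Updates arrive as independent Bernoulli processes, and the age of a buffered update is revealed only when a poll succeeds. Liu, Zhang, Gong and Chen reduced the belief about each node to two integers and left a Whittle index policy as future work. We prove that the problem is Whittle indexable for all arrival rates and link reliabilities. At every polling price, the optimal single-node rule has a staircase threshold, and two copies of such a rule never overtake each other. The index can be computed exactly, without truncating the AoI. Indexability can fail if the arrivals are renewal rather than Bernoulli. We then construct an index-triggered policy that is within a factor $1+O((\log n/n)^{1/3})$ of the partially observing optimum, uniformly in the arrival rates. Here $n$ is an effective network size, of order $N$ when weights and reliabilities are comparable across nodes. Finally, we determine the optimal AoI in excess of the mean local age when the arrival rates tend to zero and then $n\to\infty$. It is $\pi/4$ times a lower bound obeyed by every policy that ignores timestamps.

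**Index Terms**—Age of information, multiuser scheduling, partial observations, restless bandits, Whittle index.

## I. Introduction

Monitoring and control applications need recent information from many devices that share one wireless channel. Freshness is commonly measured by the age of information (AoI), the time since the newest delivered update was generated. Multiuser AoI scheduling is a restless bandit problem, and Whittle's approach [4] is a principal tool for it. One charges a price for each transmission, solves the problem of each node separately, and ranks states by the price at which transmitting stops being worthwhile. This requires *indexability*: a higher price must never turn an idle state into a transmitting one.

When the scheduler sees the buffers, indexability is known in several models. These include deterministic packet generation [2], random arrivals without buffers [5], [7], and buffered random arrivals over reliable links [6]. In these models the index is available in closed form.

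In an uplink, the access point (AP) does not see the arrivals. Liu, Zhang, Gong and Chen [1] showed that its belief about a node is determined by the last observed local age $k$ and the time $m$ since that observation. They proposed a partially observing Max-Weight (POMW) policy, proved an approximation ratio of $2/\lambda_{\min}$, where $\lambda_{\min}$ is the lowest arrival rate, and listed a Whittle index policy as future work. Drift-based policies were later developed for multi-antenna receivers [8] and for estimated timestamps [9]. The randomized policy of [3] needs no observations and has ratio $4$. These results do not identify the optimal way to poll even one node at a given price.

The difficulty is that a successful poll does not reset the node. It moves the belief to a random state whose law depends on both $k$ and $m$, so the thresholds for different values of $k$ are coupled. We analyze them without computing them. Our contributions are as follows.

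- We prove that, for Bernoulli arrivals and any price, it is optimal to poll when $m\ge h(k)$, where $h(k)-h(k+1)\in\{0,1\}$. We deduce indexability for all arrival rates and link reliabilities (Theorem 1), and give an exact finite algorithm for the index.
- We give a renewal arrival process, with gaps of at most eight slots, for which indexability fails even on a reliable link.
- We construct a feasible policy from the index and bound its distance from Whittle's lower bound in every finite network (Theorem 2). The bound does not involve the arrival rates. The policy is asymptotically optimal as $N\to\infty$ if the ratios between weights, and between reliabilities, stay bounded.
- We determine the optimal AoI when the arrival rates vanish and the effective network size then grows (Theorem 3). The guarantee of [1] diverges in this regime.

Other partially observed bandits have been studied with index methods. Examples are two-state channels [10], [11], arms whose hidden state restarts on activation [12], and load balancing [13]. Here the hidden chain has infinitely many states and is unaffected by polling. For general hidden chains with more than two states, [14] works with a relaxed notion of indexability. Greedy polling of sensors that monitor one common process is analyzed in [15].

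We use several existing ideas. Marginal work and the greedy computation of indices are due to Niño-Mora [16]. Steering real arms by independent simulated ones follows Hong, Xie, Chen and Wang [17]. Shrinking inspection intervals and square-root inspection rates have precedents in reliability theory [18], [19].

***Notations:*** $\mathbb N=\{1,2,\dots\}$, $x^+=\max\{x,0\}$, $x^-=(-x)^+$, and $0^0=1$. The indicator of a set $P$ is $\mathbf 1_P$. A function on $\mathbb N^2$ has *linear growth* if its absolute value is at most a constant times $k+m$.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. In each slot, node $i\in\{1,\dots,N\}$ receives an update with probability $\lambda_i\in(0,1]$, and it keeps only its newest update. The AP polls at most one node per slot, and $a_{t,i}$ indicates that node $i$ is polled in slot $t$. A poll succeeds with probability $p_i\in(0,1]$. All arrivals and link outcomes are independent.

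The local age $d_{t,i}$ and the AoI $D_{t,i}$ start from $d_{0,i}=D_{0,i}=1$ and satisfy

$$
d_{t+1,i}=\begin{cases}1,&\text{arrival in slot }t,\\ d_{t,i}+1,&\text{otherwise,}\end{cases}
\qquad
D_{t+1,i}=\begin{cases}d_{t,i}+1,&\text{success in slot }t,\\ D_{t,i}+1,&\text{otherwise.}\end{cases}
$$

A successful poll reveals $d_{t,i}$, whether or not the update is new. A failed poll reveals nothing about it. Given weights $\omega_i>0$, the cost of a policy is

$$
J=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\omega_i\,\mathbb E D_{t,i}. \tag{1}
$$

Let $J^*$ be the infimum of $J$ over all randomized policies that use only the AP's past observations.

### B. Belief-MDP

Fix a node, omit its index, and put $\gamma=1-\lambda$ and $\rho=1-p$. By [1, Prop. 1 and Cor. 1], the AP's belief forms the following Markov decision process (MDP).

- *States.* The state is $(k,m)\in\mathbb N^2$. The last success occurred $m$ slots ago and revealed local age $k$. The AoI is $k+m$, and the state in slot $1$ is $(1,1)$.
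- *Beliefs.* Given the AP's history, the expectation of a function $f$ of the current local age $d$ is
$$
\mathsf E_{k,m}f(d)=\sum_{j=1}^m\lambda\gamma^{j-1}f(j)+\gamma^mf(k+m). \tag{2}
$$
- *Transitions.* A success leads to $(d,1)$, with $d$ distributed as in (2). Otherwise the next state is $(k,m+1)$.

We also use (2) with $m=0$. It is the $m$-step transition law of the local age, so

$$
\mathsf E_{k,m+j}f=\mathsf E_{k,m}\big[\mathsf E_{d,j}f\big],\qquad \mathsf E_{k,m+1}=\lambda\mathsf E_{1,m}+\gamma\mathsf E_{k+1,m}. \tag{3}
$$

The expected AoI reduction from a success, by which POMW ranks the states of a node, is

$$
G(k,m)=k+m-\mathsf E_{k,m}d=\sum_{j=1}^m\lambda\gamma^{j-1}(k+m-j)\ \ge\ \lambda(k+m-1). \tag{4}
$$

### C. The Decoupled Problem

For a price $c\ge0$, the decoupled problem is to minimize the long-run average of $D_t+ca_t$. With $A(k,m)=\mathsf E_{k,m}V(d,1)$, its Bellman equation is

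$$
g+V(k,m)=k+m+\min\{V(k,m+1),\ c+pA(k,m)+\rho V(k,m+1)\}. \tag{5}
$$

The advantage of idling over polling is

$$
\Theta(k,m)=c-p\,[V(k,m+1)-A(k,m)]. \tag{6}
$$

A solution is *regular* if $V(1,1)=0$, $V$ has linear growth, and $\Theta$ has finitely many positive values. For a finite set $P\subset\mathbb N^2$, *rule $P$* idles on $P$ and polls elsewhere.

It is useful to eliminate $V$. For a finitely supported function $L$ on $\mathbb N^2$, define

$$
\ell(k,m)=p\sum_{j\ge1}\rho^{j-1}L(k,m+j),\qquad m\ge0, \tag{7}
$$

and consider the equation

$$
\Theta(k,m)=c-G(k,m)+\ell(k,m)-\mathsf E_{k,m}\ell(d,0). \tag{8}
$$

***Proposition 1.*** *Let $c\ge0$.*

1. *Equation (5) has exactly one regular solution. Its constant $g(c)$ is the optimal average cost, and $V(\cdot,1)$ is nondecreasing and concave. Its advantage function $\Theta_c$ satisfies $\Theta_c\le c-G$.*
2. *Among functions with finitely many positive values, $\Theta_c$ is the only solution of (8) with $L=\Theta^+$.*
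3. *For finite $P$, equation (8) with $L=\Theta\mathbf 1_P$ has exactly one solution $\Theta_c^P$. It equals (6) for the relative value function of rule $P$, and has the form $\Theta^P_c=c\,w^P-r^P$.*

*Proof:* See Appendix A. ∎

The slope $w^P$ is the *marginal work* of rule $P$.

If the node is polled independently with probability $\nu\in(0,1]$ in each slot, the long-run means of $k$ and $m$ are $1/\lambda$ and $1/(p\nu)$. Hence

$$
g(c)\le \frac1\lambda+\frac1{p\nu}+c\nu. \tag{9}
$$

***Definition 1.*** The problem is *indexable* if, for each state $s$, there is a number $W(s)$ such that $\Theta_c(s)$ has the sign of $c-W(s)$ for all $c\ge0$. This number is the *Whittle index* of $s$.

This implies Whittle's condition that the idle set $P_c=\{\Theta_c\ge0\}$ grows with $c$ from the empty set to the whole state space.

## III. Whittle Indexability

### A. Structure of the Optimal Rule

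***Definition 2.*** A *staircase* is a finite set $P=\{(k,m):m<h(k)\}$, where $h:\mathbb N\to\mathbb N$ satisfies $h(k)-1\le h(k+1)\le h(k)$.

***Proposition 2.*** *For all $c\ge0$ and $k,m\in\mathbb N$,*

$$
\Theta_c(k,m+1)\le\Theta_c(k+1,m), \tag{10}
$$

$$
\frac{\Theta_c(k+1,m)}{k+m+1}<\frac{\Theta_c(k,m)}{k+m}. \tag{11}
$$

*Consequently, $P_c$ is a staircase.*

*Proof:* See Appendix B. ∎

***Remark 1.*** A successful poll that finds no new update increases $k$. The optimal rule therefore never backs off: after such a poll, it waits no longer than it did before.

### B. No Overtaking and Indexability

Under a staircase rule, a node whose last success was in slot $\sigma$ is polled from slot $\sigma+h(d_\sigma)$ onward. Since $d_{\sigma+1}\le d_\sigma+1$, we have $h(d_{\sigma+1})\ge h(d_\sigma+1)\ge h(d_\sigma)-1$. Thus, on every arrival path,

$$
\sigma\longmapsto\sigma+h(d_\sigma)\quad\text{is nondecreasing.} \tag{12}
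$$

The successes of two copies of the rule therefore alternate until the copies coincide. An extra success now can save at most one success later, which controls the marginal work.

***Proposition 3.*** *For every staircase $P$ and every state $s$, $0<w^P(s)\le1$.*

*Proof:* See Appendix C. ∎

***Theorem 1.*** *For all $\lambda,p\in(0,1]$, the decoupled problem is indexable. For each state $s$, the map $c\mapsto\Theta_c(s)$ is continuous, piecewise affine and strictly increasing. Each set $\{W\le c\}$ is a staircase, and*

$$
W(k,m)<W(k+1,m)\le W(k,m+1),\qquad G(k,m)\le W(k,m)\le\frac{4(k+m)^2}{p}. \tag{13}
$$

*Proof:* Fix $\bar c>0$. For $c\le\bar c$, the set $P_c$ is a staircase contained in $\{G\le\bar c\}$, which is finite by (4). For each staircase $P$ in this finite set, let $I_P$ consist of the prices $c\in[0,\bar c]$ at which $\Theta^P_c\ge0$ on $P$ and $\Theta_c^P\le0$ off $P$. This is a closed interval, possibly empty.

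For $c\in I_P$ we have $\Theta_c^P\mathbf 1_P=(\Theta_c^P)^+$, so $\Theta_c=\Theta^P_c$ by Proposition 1. Conversely, $\Theta_c$ solves (8) with $L=\Theta_c\mathbf 1_{P_c}$, so $c\in I_{P_c}$. Thus finitely many closed intervals cover $[0,\bar c]$. On each of them $\Theta_c(s)$ is affine, with positive slope by Proposition 3. This proves continuity and strict monotonicity.

We have $\Theta_0\le-G<0$. Suppose that $\Theta_c(k,m)<0$, and put $D=k+m$. Then $h(k)\le m$, so $h(j)\le h(1)\le m+k-1$ for all $j$. The optimal rule therefore polls at least once in any $D$ consecutive slots. Since the AoI is at least the local age, $g(c)\ge1/\lambda+c/D$. Comparing with (9) for $\nu=1/(2D)$ gives $c\le4D^2/p$.

Hence $\Theta_c(k,m)$ has a unique zero $W(k,m)\le4D^2/p$. The other inequalities in (13) follow from (10), (11) and $\Theta_c\le c-G$. ∎

### C. Exact Computation of the Index

The following adaptive-greedy procedure, in the sense of [16], finds all indices up to a chosen price $\bar c$.

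**Algorithm 1: Index computation**

1. Set $\mathcal S=\{G\le\bar c\}$ and $P=\emptyset$.
2. Solve the linear system (8) on $P$ with $L=\Theta\mathbf 1_P$. Use (8) to evaluate $w^P$ and $r^P$ on $\mathcal S\setminus P$.
3. Let $c'$ be the minimum of $r^P/w^P$ on $\mathcal S\setminus P$. Stop if this set is empty or $c'>\bar c$.
4. Give index $c'$ to all minimizers, add them to $P$, and return to step 2.

***Corollary 1.*** *Algorithm 1 finds every state with $W\le\bar c$, together with its exact index, in $O(|\mathcal S|^4)$ arithmetic operations. Moreover, $|\mathcal S|\le(\bar c/\lambda)^2$.*

*Proof:* Suppose $P=P_{c_0}$, and let $c_1$ be the least index outside $P$. Then $\Theta_c=\Theta_c^P$ on $[c_0,c_1]$. Since $w^P>0$, every $s\notin P$ satisfies $r^P(s)/w^P(s)\ge c_1$, with equality exactly when $W(s)=c_1$. If $c_1\le\bar c$, these states lie in $\mathcal S$ by (13). There are at most $|\mathcal S|$ rounds, each solving a system with at most $|\mathcal S|$ unknowns. The size bound follows from (4). ∎

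By (13), the work needed for $W(k,m)$ is polynomial in $k$, $m$, $1/\lambda$ and $1/p$.

### D. Renewal Arrivals

For renewal arrivals, the belief is still determined by $(k,m)$, and (5) applies with $\mathsf E_{k,m}$ taken to be the $m$-step law of the local age. Theorem 1 does not extend to this setting.

***Proposition 4.*** *There is a renewal arrival process with gaps in $\{2,3,4,5,8\}$ such that, for $p=1$, idling is strictly optimal in state $(4,1)$ at price $0.17$, while polling is strictly optimal there at price $0.19$.*

*Proof:* See Appendix D. ∎

## IV. Index-Triggered Polling Policy

We return to Bernoulli arrivals and $N$ nodes. Let $g_i$ and $W_i$ be the optimal cost and the index of node $i$. The index-triggered polling (ITP) policy runs an index rule on a simulated copy of each node and serves the resulting requests in order. It has one parameter $\epsilon\in(0,1/2]$.

*Price.* Let $\mu_i^-(c)$ and $\mu_i^+(c)$ be the polling frequencies of the rules "poll if $\omega_iW_i>c$" and "poll if $\omega_iW_i\ge c$". Both rules are optimal at price $c/\omega_i$. The function $\mu_i^-$ is a right-continuous step function with left limits $\mu_i^+$. It equals $1$ at $c=0$ and tends to $0$ by (9).

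Let $c>0$ be the least price with $\sum_i\mu_i^-(c)\le1-\epsilon$. Choose $\theta\in[0,1]$ so that

$$
\mu_i=\theta\mu_i^+(c)+(1-\theta)\mu_i^-(c)\quad\text{satisfies}\quad\sum_i\mu_i=1-\epsilon. \tag{14}
$$

*Shadows.* The *shadow* of node $i$ is a copy of its decoupled system, with the same arrivals and an independent simulated link. Independently of the other shadows, it adopts the second rule with probability $\theta$ and the first rule otherwise, and keeps that rule forever. If $\lambda_i=p_i=1$, the shadow is periodic, and its first poll is placed uniformly at random in the first period.

*Service.* At the beginning of a slot, a node is *pending* if its shadow has had a success strictly after the node's last real success. The first such slot is its *request time*. The AP polls the pending node with the earliest request time, breaking ties by node number. It idles if no node is pending.

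*Implementation.* Suppose first that each successful packet carried the arrival record since the previous success. The AP could then bring the shadow up to date at each real success. The shadow needs no further arrival data until its next success, so the AP would know every request time.

The record need not be transmitted. Let a success in slot $t$ follow one in slot $\sigma$. If $d_t>t-\sigma$, the AP records no arrivals in slots $\sigma,\dots,t-1$. Otherwise it records an arrival in slot $t-d_t$ and none later, and fills the earlier slots with independent Bernoulli$(\lambda_i)$ draws.

This is the conditional law of the true record given $d_t$. Given the AP's past, each new record, true or sampled, is therefore an i.i.d. Bernoulli sequence, and the observed local age is the same function of it. By induction, the actions, successes and AoI values have the same joint law in the two systems. Thus ITP needs only the observations of Section II, and we may analyze it using true records.

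## V. Performance Analyses

### A. Performance Guarantee of the ITP Policy

Whittle's lower bound is

$$
J_W=\frac1N\sup_{c\ge0}\Big[\sum_i\omega_i\,g_i(c/\omega_i)-c\Big].
$$

Define

$$
S=\sum_i\sqrt{\frac{\omega_i}{p_i}},\qquad n=\frac{p_{\min}S^2}{\sum_i\omega_i},\qquad \delta_n=\min_{0<\epsilon\le1/2}\Big[16\epsilon+\frac{8\ln(25/\epsilon)}{\epsilon^2n}\Big].
$$

The effective size $n$ is at least $N(p_{\min}/p_{\max})(\omega_{\min}/\omega_{\max})$. It equals $N$ when all weights agree and all reliabilities agree. Taking $\epsilon=(\ln n/n)^{1/3}$ shows that $\delta_n=O((\log n/n)^{1/3})$ as $n\to\infty$.

We use one published bound. Applied to sources that always have a fresh packet, [3, Th. 3] shows that under any policy the cost (1), with $D_{t,i}$ replaced by the time $m_{t,i}$ since the last success, is at least

$$
\frac1{2N}\min\Big\{\sum_i\frac{\omega_i}{q_i}:\ q_i>0,\ \sum_i\frac{q_i}{p_i}\le1\Big\}=\frac{S^2}{2N}. \tag{15}
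$$

In particular, $J^*\ge S^2/(2N)$.

***Theorem 2.*** *For every network of Section II, the ITP policy with the $\epsilon$ that attains $\delta_n$ satisfies*

$$
J_W\le J^*\le J^{\rm ITP}\le J_W+\frac{S^2}{N}\,\delta_n.
$$

*Consequently, $J^{\rm ITP}\le(1+2\delta_n)J^*$ for all arrival rates.*

*Proof:* See Appendix E. ∎

***Remark 2.*** The constants are not optimized, and the ratio improves on the known constant ratios only for large $n$. Theorem 2 concerns ITP. We do not prove asymptotic optimality of the policy that always polls the largest $\omega_iW_i$. Indexability alone does not imply that property [20].

### B. The Optimal AoI under Sparse Traffic

No scheduler can go below the weighted mean local age $J_0=\frac1N\sum_i\omega_i/\lambda_i$, even with full observations. Scheduling affects only the excess $J-J_0$.

***Theorem 3.*** *Fix $N$, the weights and the reliabilities, and let $\max_i\lambda_i\to0$. Every limit point of $N(J^*-J_0)/S^2$ lies in*

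$$
\Big[\frac\pi8,\ \frac\pi8+\frac1n+\delta_n\Big].
$$

*The same holds with $J^{\rm ITP}$ in place of $J^*$.*

*Proof:* See Appendix F. ∎

***Remark 3.*** The best stationary randomized policy has excess $S^2/N$ [1], [3]. If a policy of finite cost ignores the observed local ages, its success times are independent of the arrivals. Then $k_{t,i}$ has long-run mean $1/\lambda_i$, and (15) gives an excess of at least $S^2/(2N)$. In the limit of Theorem 3 followed by $n\to\infty$, optimal use of timestamps achieves exactly $\pi/4$ of this value.

## VI. Numerical Example

The table lists the first eight indices produced by Algorithm 1 for $\lambda=1/2$ and $p=1$. All values are exact.

| $(k,m)$ | $(1,1)$ | $(2,1)$ | $(1,2)$ | $(3,1)$ | $(4,1)$ | $(2,2)$ | $(5,1)$ | $(1,3)$ |
|---|---|---|---|---|---|---|---|---|
| $G$ | $1/2$ | $1$ | $5/4$ | $3/2$ | $2$ | $2$ | $5/2$ | $17/8$ |
| $W$ | $1/2$ | $5/4$ | $5/3$ | $31/16$ | $89/32$ | $10/3$ | $573/160$ | $661/174$ |

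The index separates $(4,1)$ and $(2,2)$, which have the same POMW weight. It also ranks $(1,3)$ above $(5,1)$, although $(1,3)$ has both a smaller AoI and a smaller POMW weight. The index order therefore differs from the Max-Weight order even for identical nodes.

## VII. Conclusions

We proved that AoI scheduling with unobserved Bernoulli arrivals and erasure links is Whittle indexable, and that this can fail for renewal arrivals. The optimal single-node rule is a staircase, and the index is exactly computable. An index-triggered policy approaches the optimum as the effective network size grows, uniformly in the arrival rates.

Open questions include the performance of the largest-index policy, the true order of $J^*-J_W$, and indexability for the two-state Markov arrivals discussed in [1].

## Appendix A: Proof of Proposition 1

*Evaluation of a rule.* Let $P$ be finite. Rule $P$ polls at least once in every window of some fixed length, and each poll leads to $(1,1)$ with probability $p\lambda$. The first positive time $\tau$ at which $(1,1)$ is reached therefore has geometric tails, uniformly in the initial state. Also, $k+m$ grows by at most one per slot.

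Hence, for any cost of linear growth, the Poisson equation of rule $P$ has exactly one solution $(g,V)$ with linear growth and $V(1,1)=0$. Here $g$ is the average cost, and $V(s)$ is the expected sum of cost minus $g$ before time $\tau$, starting from $s$.

*Existence.* Let $V_\beta$ be the optimal cost with discount factor $\beta<1$. Value iteration from zero preserves the following two properties.

- (a) For each $m$, $V(\cdot,m)$ is nondecreasing and concave.
- (b) $V(k,m+j)\ge\mathsf E_{k,m}V(d,j)$ for all $k,m,j\ge1$.

For (a), note that $A(k,m)$ depends on $k$ only through $\gamma^mV(k+m,1)$. For (b), identity (3) gives $A(k,m+j)=\mathsf E_{k,m}A(d,j)$. The inequality therefore holds for the value of each action, and hence for the minimum.

These properties give $V_\beta\ge V_\beta(1,1)$. Polling until $(1,1)$ is reached gives $V_\beta(k,m)\le C(k+m)+\beta V_\beta(1,1)$, with $C$ independent of $\beta$. Thus $(1-\beta)V_\beta(1,1)$ is bounded, and $V_\beta-V_\beta(1,1)$ has linear growth uniformly in $\beta$. Each Bellman equation involves finitely many states. A subsequential pointwise limit as $\beta\uparrow1$ therefore solves (5) and satisfies (a) and (b).

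Fix $(k,m)$ and put

$$
\Gamma_j=V(k,m+j)-\mathsf E_{k,m}V(d,j).
$$

By (b), $\Gamma_j\ge0$. Using at each $(d,j)$ the action that is optimal at $(k,m+j)$ gives $\Gamma_j\ge G(k,m)+\rho\Gamma_{j+1}$. Hence $p\Gamma_1\ge G(k,m)$, which is $\Theta\le c-G$. By (4), the solution is regular.

*Uniqueness and optimality.* Let $(g,V)$ and $(g',V')$ be regular solutions. Follow the rule $\{\Theta>0\}$ of the first until time $\tau$. Along this rule, (5) is an equality for $(g,V)$ and an inequality for $(g',V')$. Starting at $(1,1)$ gives $g'\le g$, so $g=g'$ by symmetry. Starting elsewhere then gives $V'\le V$, so $V=V'$. This rule has average cost $g$.

For any policy, including a network policy, summing (5) gives

$$
\sum_{t=1}^T\mathbb E[D_t+ca_t]\ge Tg-C\,\mathbb ED_{T+1}. \tag{16}
$$

Since $D_1=2$ and the AoI grows by at most one per slot, $\sum_{t\le T}D_t\ge D_T^2/2$. A policy of finite average cost thus has $\mathbb ED_T=O(\sqrt T)$. Hence $g$ is optimal, which proves part 1.

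*The reduced equation.* For finitely supported $L$, consider

$$
g+V(k,m)=k+m+c-L(k,m)+pA(k,m)+\rho V(k,m+1). \tag{17}
$$

This is a Poisson equation of rule $\emptyset$, so it has a unique normalized solution of linear growth. For that solution,

$$
\Gamma_j=G(k,m)-L(k,m+j)+\mathsf E_{k,m}L(d,j)+\rho\Gamma_{j+1}.
$$

Since $\rho^j\Gamma_{j+1}\to0$, iteration shows that (6) equals the right side of (8).

Now (5) is (17) with $L=\Theta^+$, and the Poisson equation of rule $P$ is (17) with $L=\Theta\mathbf 1_P$. So their solutions give solutions of (8). Conversely, insert the function $L$ from a solution of (8) into (17). The resulting $V$ has the given advantage $\Theta$, and so solves the corresponding equation. This proves the existence and uniqueness claims in parts 2 and 3. Finally, the relative value function of rule $P$ is affine in $c$, and hence so is $\Theta_c^P$. ∎

## Appendix B: Proof of Proposition 2

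Write $\Theta=\Theta_c$ and $L=\Theta^+$, and define

$$
u(k)=c-\ell(k,0),\qquad y(k)=k+u(k).
$$

Since $0\le L\le c$, we have $u\ge0$. Equation (8) becomes

$$
\Theta(k,m)=\mathsf E_{k,m}u+\ell(k,m)-G(k,m)=\mathsf E_{k,m}y+\ell(k,m)-(k+m). \tag{18}
$$

The functions $L$ and $\ell$ vanish when $k+m$ is large. This starts each downward induction below.

**1) Proof of (10).** Put $v(k)=V(k,1)$ and $v'(k)=v(k+1)-v(k)$. Iterating (17) in $m$ and multiplying by $p$ gives

$$
y(k)=p\Big[v(k)-\sum_{j\ge1}p\rho^{j-1}\gamma^jv(k+j)\Big]+\text{const}.
$$

By Proposition 1, $v'(k)\ge v'(k+j)\ge0$. The coefficients in the sum add up to at most one, so $y$ is nondecreasing. By (2) and (18),

$$
\Theta(k+1,m)-\Theta(k,m+1)=\lambda\gamma^m\,[y(k+m+1)-y(m+1)]+\ell(k+1,m)-\ell(k,m+1).
$$

The first term is nonnegative. By (7), the remaining difference is nonnegative if (10) holds for all larger $m$. Downward induction on $m$ proves (10).

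**2) A sufficient condition for (11).** Call a sequence $f$ *tame at $k$* if

$$
\frac{f(k+1)}{k+1}\le\frac{f(k)}k.
$$

Sums, nonnegative multiples and minima preserve this property. Nonnegative constants and the sequence $\lambda k$ are tame everywhere. If $f\ge0$ is tame at $k+1$, then $f(\cdot+1)$ is tame at $k$.

*Claim: if $u$ is tame at every $j>k$, then (11) holds at $k$ for all $m$.*

Use downward induction on $m$, and let $b=(k+m+1)/(k+m)$. For $m'>m$, the induction hypothesis gives $L(k+1,m')\le bL(k,m')$. Hence

$$
\ell(k+1,m)\le b\,\ell(k,m).
$$

Since $u\ge0$ is tame at $k+m$, equation (2) gives

$$
\mathsf E_{k+1,m}u\le b\,\mathsf E_{k,m}u.
$$

Finally, (4) gives

$$
G(k+1,m)-b\,G(k,m)=(b-1)\sum_{j=1}^mj\lambda\gamma^{j-1}>0.
$$

Substituting these three inequalities in (18) proves the claim.

**3) Two recursions.** For $m\ge0$, define

$$
K(k,m)=\lambda\ell(1,m)+\gamma\ell(k+1,m)-\ell(k,m+1).
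$$

By (3) and (18), for $m\ge1$,

$$
\lambda\Theta(1,m)+\gamma\Theta(k+1,m)-\Theta(k,m+1)=\lambda k+K(k,m). \tag{19}
$$

By (7),

$$
K(k,m-1)=\rho K(k,m)+p\,[\lambda L(1,m)+\gamma L(k+1,m)-L(k,m+1)].
$$

For real numbers $x\le x'$, we have

$$
\gamma (x')^+-x^+=\min\{\gamma (x')^+,\ \gamma x'-x\}.
$$

This is immediate if $x'\ge0$. If $x'<0$, both sides vanish, because $\gamma x'-x\ge x'-x\ge0$. By (10), we may take $x=\Theta(k,m+1)$ and $x'=\Theta(k+1,m)$. Using (19), we obtain

$$
\begin{aligned}
K(k,m-1)=\rho K(k,m)+p\min\big\{&\gamma L(k+1,m)+\lambda\Theta(1,m)^+,\\
&\lambda k+K(k,m)+\lambda\Theta(1,m)^-\big\}.
\end{aligned}\tag{20}
$$

Next, (8) gives $c-\Theta(k,1)=\lambda k+K(k,0)$, and (7) gives $u(k)=p[c-L(k,1)]+\rho[c-\ell(k,1)]$. Therefore

$$
u(k)=p\min\{c,\ \lambda k+K(k,0)\}+\rho\,[K(k,0)+\lambda u(1)+\gamma u(k+1)]. \tag{21}
$$

**4) Proof of (11).** We show by downward induction on $k$ that $u$ is tame everywhere. For large $k$ this holds because $u(k)=c$.

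Suppose $u$ is tame at every $j>k$. The claim gives (11) at $k+1$. Hence $L(k+2,m)\le\frac{k+1}kL(k+1,m)$ for all $m$, so $L(\cdot+1,m)$ is tame at $k$. The terms $\Theta(1,m)^\pm$ in (20) are nonnegative and do not depend on $k$. Downward induction on $m$ in (20) now shows that $K(\cdot,m)$ is tame at $k$ for all $m\ge0$.

Every term in (21) is then tame at $k$, and so is $u$. This completes the induction, and the claim yields (11).

**5) The staircase.** The set $P_c$ is finite by Proposition 1. By (10) and (11),

$$
(k,m+1)\in P_c\ \Longrightarrow\ (k+1,m)\in P_c\ \Longrightarrow\ (k,m)\in P_c.
$$

Thus $P_c=\{m<h(k)\}$ for some $h$. The first implication gives $h(k+1)\ge h(k)-1$, and the second gives $h(k+1)\le h(k)$. ∎

## Appendix C: Proof of Proposition 3

Let $U$ be the relative value function of rule $P$ when the cost is one per poll. It is bounded, by the hitting-time bound in Appendix A. By Proposition 1, $w=w^P$ satisfies

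$$
w(k,m)=1-p\,[U(k,m+1)-\mathsf E_{k,m}U(d,1)].
$$

Run two copies of rule $P$ from slot $1$, with the same arrivals and link outcomes, and with $d_{-m}=k$. Copy 1 had its last success in slot $-m$, and copy 2 in slot $0$. They start in states $(k,m+1)$ and $(d_0,1)$.

Let $\sigma^1,\sigma^2$ be their latest success slots. Let $Z$ be the number of successes of copy 1 minus that of copy 2, counted from slot $1$. At all times, one of the following holds:

- (i) $\sigma^1<\sigma^2$ and $Z=0$;
- (ii) $\sigma^1>\sigma^2$ and $Z=1$;
- (iii) $\sigma^1=\sigma^2$ and $Z\in\{0,1\}$.

Initially (i) holds. By (12), the copy with the older success polls whenever the other one does. A success of that copy alone switches between (i) and (ii). A joint success leads to (iii), which persists.

Let $Z_T$ be the value of $Z$ after slot $T$, and let $s_t^1,s_t^2$ be the states of the copies. The expected number of successes is $p$ times the expected number of polls. Summing the Poisson equation for $U$ therefore gives

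$$
\mathbb EZ_T=1-w(k,m)-p\,\mathbb E[U(s^1_{T+1})-U(s^2_{T+1})].
$$

Both chains have the same unique stationary law, so the last term has Cesàro limit zero. Since $0\le Z_T\le1$, we obtain $0\le w\le1$.

It remains to prove strict positivity. Put $\bar w=w\mathbf 1_P$ and

$$
z(d)=1-p\sum_{j\ge1}\rho^{j-1}\bar w(d,j)\ge0.
$$

The coefficient of $c$ in (8) gives

$$
w(k,m)=\mathsf E_{k,m}z+p\sum_{j\ge1}\rho^{j-1}\bar w(k,m+j)\ \ge\ \lambda z(1). \tag{22}
$$

If $p<1$, then $z(1)>0$, because $\bar w\le1$ has finite support.

Let $p=1$. Summing the equality in (22) over $1\le m<h(k)$ gives

$$
\sum_{m=0}^{h(k)-1}\mathsf E_{k,m}z=1\qquad\text{for every }k. \tag{23}
$$

Put $H=h(1)$. Using (3), (23) and $h(2)\ge H-1$,

$$
1=z(1)+\lambda\sum_{m=0}^{H-2}\mathsf E_{1,m}z+\gamma\sum_{m=0}^{H-2}\mathsf E_{2,m}z\le z(1)+1-\lambda\mathsf E_{1,H-1}z.
$$

If $z(1)=0$, then $z$ vanishes on the support of $\mathsf E_{1,H-1}$. That support contains the support of $\mathsf E_{1,m}$ for every $m<H$, which contradicts (23) for $k=1$. Hence $z(1)>0$, and (22) gives $w>0$. ∎

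## Appendix D: Proof of Proposition 4

Let an arrival occur with probability $\eta_k$ when the local age is $k$, where

$$
(\eta_1,\dots,\eta_8)=(0,\ \tfrac12,\ \tfrac12,\ \alpha,\ \xi,\ 0,\ 0,\ 1),\qquad\alpha=0.03825,\quad\xi=0.01.
$$

The states are $(k,m)$ with $k\le8$, and $G(k,m)=k+m-\mathsf E_{k,m}d$.

Gaps of lengths two and three both occur. Therefore a poll with $k\le5$ or $k+m>8$ can return $d\in\{1,2\}$, and a poll with $k=2$ can return $d=1$. Every other poll increases $k$. These probabilities are bounded away from zero uniformly in $m$, because the local-age chain is finite, irreducible and aperiodic. So $(1,1)$ is reached within four polls with probability bounded away from zero.

The proofs of uniqueness, optimality and the reduced equation in Appendix A use only this hitting property and the first identity in (3). It thus suffices to exhibit a solution of

$$
\Theta(k,m)=c-G(k,m)+L(k,m+1)-\mathsf E_{k,m}L(d,1),\qquad L=\Theta^+, \tag{24}
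$$

with $L$ finitely supported. For $c\in[0.17,0.19]$, take the values below, with $L=0$ at all other states.

| State | $G$ | $\mathsf E_{k,m}L(d,1)$ | $\Theta$ |
|---|---|---|---|
| $(1,1),(6,2),(7,1)$ | $0$ | $0$ | $c$ |
| $(6,1)$ | $0$ | $c$ | $c$ |
| $(5,3)$ | $6\xi$ | $\xi c/2$ | $c-\xi(6+c/2)$ |
| $(5,2)$ | $5\xi$ | $(1-\xi)c$ | $c-\xi(11-c/2)$ |
| $(5,1)$ | $5\xi$ | $c$ | $c-\xi(16-c/2)$ |
| $(4,1)$ | $4\alpha$ | $\alpha c+(1-\alpha)\Theta(5,1)$ | $(1-\alpha)\xi(16-c/2)-4\alpha$ |

All listed values of $\Theta$ are positive, except possibly the last. Substitution verifies (24) at each listed state.

For each $k$, the first unlisted state has $G>0.19$:

$$
G(1,2)=G(2,1)=1,\qquad G(3,1)=\tfrac32,\qquad G(4,2)=4\alpha+5\xi(1-\alpha)>0.2,
$$

$$
G(5,4)\ge5,\qquad G(6,3)=G(7,2)=G(8,1)=8.
$$

Also, $G$ is nondecreasing in $m$, because the local age grows by at most one per slot. At every unlisted state, (24) therefore gives $\Theta\le c-G<0$, consistent with $L=0$.

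Hence $\Theta_c(4,1)=0.00088-0.00480875\,c$ on $[0.17,0.19]$. This is positive at $0.17$ and negative at $0.19$. ∎

## Appendix E: Proof of Theorem 2

**1) Lower bound.** Apply (16) to node $i$ at price $c/\omega_i$, multiply by $\omega_i$, and sum over $i$. Since $\sum_ia_{t,i}\le1$, this gives $J^*\ge J_W$.

**2) Cost of the shadows.** From now on, $c$ is the ITP price. The weighted sum of the average AoI values of the shadows is

$$
\sum_i\omega_ig_i(c/\omega_i)-c(1-\epsilon). \tag{25}
$$

This is at least $\sum_i\omega_i/\lambda_i$. Applying (9) with $\nu_i=\frac{1-\epsilon}{2S}\sqrt{\omega_i/p_i}$ gives

$$
c(1-\epsilon)\le\frac{2S^2}{1-\epsilon}+\frac{c(1-\epsilon)}2.
$$

Hence $c\le16S^2$.

The probability that shadow $j$ succeeds in slot $t$ tends to $p_j\mu_j$. If $\lambda_j=p_j=1$, this follows from the random phase. Otherwise the chain of either rule is aperiodic, since two consecutive return times to $(1,1)$ are possible. If $p_j<1$, insert one failed poll. If $\lambda_j<1$, let no update arrive until polling occurs in every slot, and then delay the next arrival by one slot.

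**3) Reduction to waiting times.** Let $Q_s$ be the number of slots after slot $s$ needed to serve all nodes pending at the beginning of slot $s+1$. Later requests do not delay these nodes.

Fix a node $i$, and let $\mathcal F_i$ be generated by its arrivals and its entire shadow. Let $\sigma_t$ and $\tilde\sigma_t$ be its last real and shadow success slots before $t$, both initially $0$. The timestamp $b(s)=s-d_s$ is nondecreasing in $s$. The real and shadow AoI values are $D_t=t-b(\sigma_t)$ and $\tilde D_t=t-b(\tilde\sigma_t)$.

Put $\Delta_s=b(\tilde\sigma_{s+1})-b(\tilde\sigma_s)\ge0$. These variables are $\mathcal F_i$-measurable, and $\sum_{s\le T}\Delta_s\le T$. Since $\tilde\sigma_{\sigma_t+1}\le\sigma_t$,

$$
D_t-\tilde D_t\le\sum_{\sigma_t<s<t}\Delta_s.
$$

If $\Delta_s>0$ and $\sigma_t<s<t$, the node is pending at $t$ with request time at most $s$. For a given $s$, this happens for at most $Q_s$ values of $t$. Thus

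$$
\mathbb E\sum_{t\le T}(D_t-\tilde D_t)\le\mathbb E\sum_{s<T}\Delta_s\,\mathbb E[Q_s\mid\mathcal F_i]. \tag{26}
$$

**4) Tail of the waiting time.** Condition on all arrivals, all shadows, and the real link outcomes up to slot $s$. The service times $Y_j$ of the pending nodes are then independent and geometric on $\mathbb N$, with means $1/p_j$. Add independent variables of the same kind for the other nodes. The vector $(Y_j)$ is independent of the conditioning, and $Q_s\le\sum_jY_j$.

For $q\in\mathbb N$, define

$$
\Pi(q)=\limsup_{s\to\infty}\ \operatorname{ess\,sup}\ \Pr(Q_s\ge q\mid\mathcal F_i).
$$

The bound $Q_s\le\sum_jY_j$ gives a summable tail bound that is uniform in $s$. Hence $\Pi(q)\to0$, and by (26) the average AoI of node $i$ exceeds that of its shadow by at most $\sum_q\Pi(q)$.

Let $q'=\lceil(1+\epsilon/4)q\rceil$. Let $B_j$ indicate a success of shadow $j$ in the $q'-1$ slots ending with slot $s$. If $Q_{s+1-q'}<q'$, every node pending at $s+1$ has its request time in this window, and so

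$$
Q_s\le Y_i+\sum_{j\ne i}B_jY_j. \tag{27}
$$

The variables on the right are independent of each other and of $\mathcal F_i$. By step 2, $\limsup_s\mathbb EB_j\le(q'-1)p_j\mu_j$.

Put $x=\epsilon p_{\min}/4$ and $\zeta=1/(1-x)$. Then

$$
\mathbb E\zeta^{Y_j}=\frac1{1-x/p_j}\le1+\frac{x}{p_j(1-\epsilon/4)}\le2.
$$

Use Markov's inequality, (14) and $\zeta^{-q}\le e^{-xq}$. The probability that the right side of (27) is at least $q$ has upper limit at most

$$
2\exp\Big(xq\Big[\frac{(1-\epsilon)(1+\epsilon/4)}{1-\epsilon/4}-1\Big]\Big)\le2e^{-\kappa q},\qquad\kappa=\frac{\epsilon^2p_{\min}}8.
$$

Therefore $\Pi(q)\le\Pi(q')+2e^{-\kappa q}$. The $j$th iterate of $q\mapsto q'$ is at least $(1+j\epsilon/4)q$. For $\kappa q\ge1$, iteration gives

$$
\Pi(q)\le\frac{2e^{-\kappa q}}{1-e^{-\kappa q\epsilon/4}}\le2\Big(1+\frac4\epsilon\Big)e^{-\kappa q}\le\frac9\epsilon e^{-\kappa q}.
$$

For $\kappa q<1$ the last expression exceeds one, so the final bound holds for every $q$. Consequently,

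$$
\sum_{q\ge1}\Pi(q)\le\int_0^\infty\min\Big\{1,\frac9\epsilon e^{-\kappa q}\Big\}dq\le\frac{8\ln(25/\epsilon)}{\epsilon^2p_{\min}}.
$$

**5) Conclusion.** Add the weighted waiting-time bounds to (25), and use $c\epsilon\le16\epsilon S^2$. This gives

$$
NJ^{\rm ITP}\le\sum_i\omega_ig_i(c/\omega_i)-c+S^2\delta_n. \tag{28}
$$

The right side is at most $NJ_W+S^2\delta_n$. The ratio bound follows from (15). ∎

## Appendix F: Proof of Theorem 3

We first show that, for fixed $c>0$ and $p$,

$$
\sqrt{\frac{\pi c}{2p}}\le\liminf_{\lambda\to0}\Big[g(c)-\frac1\lambda\Big]\le\limsup_{\lambda\to0}\Big[g(c)-\frac1\lambda\Big]\le\sqrt{\frac{\pi c}{2p}}+\frac1p. \tag{29}
$$

Implied constants below may depend on $c$ and $p$.

Consider a rule with finite idle set $\{m<h(k)\}$, where $h$ is nonincreasing. From state $(k,1)$, the time to the next success is $X_k=h(k)-1+Y$, with $Y$ geometric of mean $1/p$. Note that $\mathbb EX_k^3=O((\mathbb EX_k)^3)$. In steady state, the average cost is $1/\lambda+\mathbb ER(k)$, where

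$$
R(k)=\frac{c/p+\mathbb E\sum_{m=1}^{X_k}G(k,m)}{\mathbb EX_k}
$$

is the conditional mean of $G+ca$ given $k$.

Suppose that $h(1)=O(\lambda^{-1/2})$ and that the stationary mean $\mathbb EG$ is $O(1)$. We have $|k-d|\le(D-d)+m$ and $\mathbb Em\le h(1)+1/p$. Hence $\lambda\mathbb E|k-d|\to0$. The variable $\lambda d$ has mean one and converges in law to a unit exponential. Therefore

$$
\mathbb E[\lambda k]\to1,\qquad\mathbb E\sqrt{\lambda k}\to\frac{\sqrt\pi}2,\qquad\mathbb E[1/k]\to0. \tag{30}
$$

*Lower bound.* Take the optimal rule $P_c$. By (9), $\mathbb EG\le c+1/p$. Its idle states satisfy $G\le c$, and $G(1,m)=\sum_{j=1}^m(1-\gamma^j)$, so $h(1)=O(\lambda^{-1/2})$. Thus (30) holds, and $\lambda\mathbb EX_k\to0$ uniformly in $k$.

By (4), $G(k,m)\ge(1-\gamma^m)k\ge\lambda km(1-\lambda m)$. Uniformly in $k$, it follows that

$$
R(k)\ge\frac c{p\,\mathbb EX_k}+(1-o(1))\frac{\lambda k\,\mathbb EX_k}2\ge(1-o(1))\sqrt{\frac{2c\lambda k}p}.
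$$

Taking expectations proves the first inequality in (29).

*Upper bound.* Take $h(k)=1+\lfloor\sqrt{2c/(p\lambda k)}\rfloor$. We have

$$
G(k,m)\le\lambda km+\lambda m^2,\qquad \mathbb EX_k\ge h(k),\qquad \frac{\mathbb E[X_k(X_k+1)]}{2\,\mathbb EX_k}\le\frac{h(k)-1}2+\frac1p.
$$

These give

$$
R(k)\le\sqrt{\frac{2c\lambda k}p}+\frac{\lambda k}p+O\Big(\lambda+\frac1k\Big).
$$

In particular, $\mathbb EG=O(1+\lambda\mathbb Ek)$. Since $\mathbb Ek\le1/\lambda+\mathbb EG<\infty$, it follows that $\mathbb EG=O(1)$. Thus (30) applies and proves the last inequality in (29).

*The network.* The maximum of $S\sqrt{\pi c/2}-c$ over $c\ge0$ is $\pi S^2/8$, attained at $c=\pi S^2/8$. Using this price in $J_W\le J^*$ and applying (29) gives the lower endpoint in the theorem.

Each $g_i$ is $1$-Lipschitz in the price, so the upper bound in (29) holds uniformly on bounded price intervals. The ITP price is at most $16S^2$. Hence (28) gives

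$$
\limsup N(J^{\rm ITP}-J_0)\le\frac{\pi S^2}8+\sum_i\frac{\omega_i}{p_i}+S^2\delta_n.
$$

Since $\sum_i\omega_i/p_i\le S^2/n$ and $J^*\le J^{\rm ITP}$, the upper endpoint follows. ∎
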